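\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}

\newcommand{\herm}{^{\mathrm{H}}}
\newcommand{\tran}{^{\mathrm{T}}}
\newcommand{\iu}{\mathbf{i}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mL}{\bm{L}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mV}{\bm{V}}
\newcommand{\mW}{\bm{W}}
\newcommand{\va}{\bm{a}}
\newcommand{\vc}{\bm{c}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
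\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\sT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of Exactness for Optimal Power Flow in Hybrid Transmission Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal power flow (OPF) is a nonconvex problem, but it can be solved globally when its semidefinite relaxation is exact. Hotz and Utschick proved exactness, in the sense that every optimizer has rank~1, for hybrid AC/DC grids whose AC branches form a spanning tree. In this paper, their theorem is given a short and elementary proof under the same hypotheses. From an optimizer of higher rank, a cheaper feasible point is constructed by cutting a single branch of the tree, and one identity verifies both its feasibility and its lower cost. The proof needs no duality, no rank bound for matrices on trees, and no matrix completion.
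\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} economic operation of a transmission grid leads to the \emph{optimal power flow} (OPF) problem, which is quadratic and nonconvex in the bus voltages. Its semidefinite relaxation replaces the outer product of the voltage vector by a positive semidefinite matrix. The relaxation is called \emph{exact} if all its optimizers have rank~1, so that any of them yields a globally optimal state of the grid. Meshed AC grids do not have this property in general. Hotz and Utschick~\cite{Hotz2016} showed that it holds, for an OPF formulation without lower bounds on the injections, once all lines outside a spanning tree are converted to high-voltage direct current.

Two routes to results of this kind are known. The first one passes through the dual problem~\cite{Bose2012,Zhou2019,Azuma2020} and is taken in~\cite{Hotz2016}. Slater's condition provides Lagrange multipliers, and a study of cones in the complex plane shows that the graph of the dual matrix is a tree. A theorem of van der Holst~\cite{Holst2003} then bounds the nullity of that matrix, and complementary slackness transfers the bound to the rank of the optimizer.

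The second route, which is the shortest we are aware of, is due to Sojoudi and Lavaei~\cite{Sojoudi2014} and is presented by Low in~\cite[Th.~1]{Low2014b}. It relaxes the problem further to the $2\times2$ submatrices on the branches, moves each off-diagonal element until its submatrix is singular, and assembles a voltage vector by traversing the tree. This produces \emph{some} optimizer of rank~1. To reach \emph{every} optimizer, one also needs the uniqueness of a positive semidefinite completion~\cite[Th.~2, Cor.~3]{Low2014a}. That step relies on positive lower bounds on the voltages, which are assumed in~\cite{Low2014a,Low2014b} and in the later work on hybrid grids~\cite{Hotz2017,Hotz2018}, but not in~\cite{Hotz2016}.

\subsection{Contributions and Outline}

This paper proves the theorem of~\cite{Hotz2016} in full by one explicit perturbation of the optimizer. Sections~\ref{sec:model} to~\ref{sec:opf} restate the model, the constraints, and the OPF problem of~\cite{Hotz2016} in scalar form. The entire proof consists of the two lemmas in Section~\ref{sec:exact}. The first contains the perturbation, whose only tool is the Cholesky factorization. The second checks the required signs by a substitution. The same section discusses the role of strict feasibility, and Section~\ref{sec:conclusion} gives a summary.

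\subsection{Notation}

We write $\iu$ for the imaginary unit and $(\cdot)^*$, $(\cdot)\tran$, and $(\cdot)\herm$ for the conjugate, transpose, and conjugate transpose. A vector $\vx$ has the elements $x_n$, a matrix $\mC$ has the elements $[\mC]_{i,j}$, and $\ve_n$ is the $n$th unit vector. The relation $\mV\succeq\bm{0}$ means that $\mV$ is Hermitian and positive semidefinite.

\section{System Model}
\label{sec:model}

\subsection{Architecture}

The grid has the buses $\sV=\{1,\ldots,N\}$, which are joined by AC and DC branches. Each branch is oriented from a source bus to a different destination bus. No two AC branches join the same pair of buses, and without their orientation the AC branches form a \emph{tree} $\sT$ on $\sV$. The DC branches may be placed arbitrarily.

\subsection{Electrical Model}

The state consists of the voltages $\vv=[V_1,\ldots,V_N]\tran\in\mathbb{C}^N$ and the real vector $\vp$ of DC branch flows. An AC branch $k$ from bus $i$ to bus $j$ has a series admittance $\bar y_k$, shunt admittances $\hat y_k,\check y_k$, and nonzero complex voltage ratios $\hat\rho_k,\check\rho_k$. With $\rho_k=\hat\rho_k^*\check\rho_k$, the currents entering it at $i$ and $j$ are
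\begin{subequations}\label{eq:currents}
\begin{align}
\hat I_k&=|\hat\rho_k|^2(\bar y_k+\hat y_k)V_i-\rho_k\bar y_kV_j\\
\check I_k&=|\check\rho_k|^2(\bar y_k+\check y_k)V_j-\rho_k^*\bar y_kV_i\,.
\end{align}
\end{subequations}
Bus $n$ has a shunt admittance $\tilde y_n$, and its injection current $I_n$ is the sum of $\tilde y_nV_n$ and all currents entering AC branches at $n$. DC branch $l$ draws the active power $p_l$ at its source and delivers $(1-\eta_l)p_l$ at its destination, where $\eta_l\in[0,1)$. If $\vh_n\tran\vp$ denotes the net power drawn by the DC branches at bus $n$, the active and reactive injections are given by
\begin{equation}\label{eq:injection}
P_n+\iu Q_n=V_nI_n^*+\vh_n\tran\vp\,.
\end{equation}
Among the requirements on AC branches in~\cite[Sec.~II-B]{Hotz2016}, only the following are used here:
\begin{equation}\label{eq:req}
\real(\bar y_k)>0,\quad \imag(\bar y_k)\le0,\quad |\hat y_k|,|\check y_k|\le|\bar y_k|\,.
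\end{equation}

\section{System Constraints}
\label{sec:constraints}

At every bus $n$, the voltage and the injections are limited by
\begin{gather}
\underline V_n^2\le|V_n|^2\le\overline V_n^2\label{eq:voltage}\\
P_n\le\overline P_n,\qquad Q_n\le\overline Q_n\label{eq:power}
\end{gather}
where $0\le\underline V_n<\overline V_n$. On every AC branch $k$ from $i$ to $j$, the currents, the voltage drop, and the angle of $\zeta_k=V_i^*V_j$ are limited by
\begin{gather}
|\hat I_k|^2\le\hat I_{k,\max}^2,\qquad|\check I_k|^2\le\check I_{k,\max}^2\label{eq:ampacity}\\
(1+\underline\nu_k)^2|V_i|^2\le|V_j|^2\le(1+\overline\nu_k)^2|V_i|^2\label{eq:drop}\\
\begin{aligned}
-\real(\zeta_k)&\le0\\
\tan(\underline\delta_k)\real(\zeta_k)-\imag(\zeta_k)&\le0\\
\imag(\zeta_k)-\tan(\overline\delta_k)\real(\zeta_k)&\le0\,.
\end{aligned}\label{eq:angle}
\end{gather}
For $\zeta_k\ne0$, the inequalities~\eqref{eq:angle} say that $\arg(\zeta_k)\in[\underline\delta_k,\overline\delta_k]$. As in~\cite[Sec.~III]{Hotz2016}, the angle limits satisfy
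\begin{equation}\label{eq:anglereq}
-\pi/2<\underline\delta_k\le-\arg(\rho_k)\le\overline\delta_k<\pi/2\,.
\end{equation}
Lastly, the DC flows obey the componentwise bounds
\begin{equation}\label{eq:dc}
\underline\vp\le\vp\le\overline\vp\,.
\end{equation}

\section{Optimal Power Flow}
\label{sec:opf}

\subsection{Objective}

The objective adds the generation cost, with weight $w\ge0$, to the electrical loss, with weight $\tilde\gamma>0$. Up to a constant, the cost is $\sum_n\gamma_nP_n$ with prices $\gamma_n\ge0$. The loss is the sum of $\real(V_i\hat I_k^*+V_j\check I_k^*)$ over the AC branches, $\real(\tilde y_n)|V_n|^2$ over the buses, and $\eta_lp_l$ over the DC branches. By~\eqref{eq:injection}, it equals $\sum_nP_n$, cf.~\cite[Prop.~1]{Hotz2018}. The objective is therefore
\begin{equation}\label{eq:objective}
\sum_{n\in\sV}(w\gamma_n+\tilde\gamma)P_n
\end{equation}
in which all coefficients are positive.

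\subsection{Optimal Power Flow Problem}

The OPF problem minimizes~\eqref{eq:objective} subject to~\eqref{eq:voltage}--\eqref{eq:angle} and~\eqref{eq:dc}. Writing each real quadratic form in $\vv$ with its unique Hermitian matrix, it reads
\begin{equation}\label{eq:opf}
\begin{aligned}
&\minimize_{\vv,\,\vp}&&\vv\herm\mC_0\vv+\vc_0\tran\vp\\
&\text{subject to}&&\vv\herm\mC_m\vv+\vc_m\tran\vp\le b_m,\ \ m=1,\ldots,M.
\end{aligned}
\end{equation}
This is the problem of~\cite[Sec.~IV-B]{Hotz2016}, up to a factor of $2$ in~\eqref{eq:angle}, and the following assumption is also taken from there.

\begin{assumption}\label{ass:strict}
Problem~\eqref{eq:opf} has a feasible point $(\vv_0,\vp_0)$ at which all inequalities in~\eqref{eq:voltage}--\eqref{eq:angle} are strict.
\end{assumption}

\subsection{Convex Relaxation}

With the linear functions $f_m(\mV,\vp)=\trace(\mC_m\mV)+\vc_m\tran\vp$, the semidefinite relaxation of~\eqref{eq:opf} is
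\begin{equation}\label{eq:sdr}
\begin{aligned}
&\minimize_{\mV\succeq\bm{0},\,\vp}&&f_0(\mV,\vp)\\
&\text{subject to}&&f_m(\mV,\vp)\le b_m,\ \ m=1,\ldots,M.
\end{aligned}
\end{equation}
Its feasible set is compact by~\eqref{eq:voltage} and~\eqref{eq:dc}, so an optimizer exists under Assumption~\ref{ass:strict}. Restricting~\eqref{eq:sdr} to $\mV=\vv\vv\herm$ gives~\eqref{eq:opf}. Hence, an optimizer of this form solves the OPF problem globally.

\section{Exactness of the Relaxation}
\label{sec:exact}

This section proves the main result of~\cite[Sec.~V]{Hotz2016}.

\begin{theorem}[Hotz and Utschick]\label{thm:main}
If Assumption~\ref{ass:strict} holds, every optimizer $(\mV,\vp)$ of~\eqref{eq:sdr} satisfies $\rank(\mV)\le1$.
\end{theorem}

Thus, the rank equals~1 unless $\mV=\bm{0}$. This state of a switched-off grid is taken to be infeasible in~\cite{Hotz2016}, and a single bound $\underline V_n>0$ rules it out.

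The idea is to mix an optimizer of higher rank with a point near $(\vv_0,\vp_0)$. If that point has the weight $t^2$, the mixing costs an amount of order $t^2$. At the same time, it makes room for a cross term of order $t$ on one branch, which lowers the cost and violates no constraint.

Several ingredients come from earlier work. The half-plane condition below is a strict form of the conditions in~\cite{Bose2012,Sojoudi2014,Low2014b}, and its validity for the present model, with the normal $\rho_k$, was found in~\cite{Hotz2016}. Moving an off-diagonal element along such a normal is the idea of~\cite{Sojoudi2014,Low2014b}. Choosing a vector with a zero element and restricting it to a part of the graph is a standard device for bounding nullities~\cite{Holst2003,Barioli2010}, see also~\cite{Zhou2019} for OPF. Adding a small positive semidefinite term to $\vv_0\vv_0\herm$ is how Slater's condition is verified in~\cite{Hotz2016}. What is new here, to our knowledge, is their combination in the primal point~\eqref{eq:W}. None of these results is invoked in the proof.

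\subsection{Sufficient Condition for Rank-1 Solutions}

\begin{definition}\label{def:halfplane}
The matrices $\mC_0,\ldots,\mC_M$ satisfy the \emph{half-plane condition} if the following holds for all buses $i\ne j$.
\begin{enumerate}
\item If $i$ and $j$ are not adjacent in $\sT$, then $[\mC_m]_{i,j}=0$ for all $m$.
\item If $i$ and $j$ are adjacent in $\sT$, there is a $\sigma\in\mathbb{C}$ such that $\real(\sigma[\mC_m]_{i,j})\le0$ for all $m$, with strict inequality for $m=0$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:rank}
If Assumption~\ref{ass:strict} and the half-plane condition hold, every optimizer $(\mV,\vp)$ of~\eqref{eq:sdr} satisfies $\rank(\mV)\le1$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\rank(\mV)\ge2$, and write $\mV=\mL\mL\herm$ with $\mL$ lower triangular. Then $\mL$ has a nonzero column $\vx$ other than its first one, so
\begin{equation*}
\mV=\mR+\vx\vx\herm,\qquad\mR\succeq\bm{0},\qquad x_1=0\,.
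\end{equation*}
As $\sT$ is connected, there are adjacent buses $i$ and $j$ with $x_i=0$ and $x_j\ne0$. Deleting the branch between them splits $\sT$ into two components $\sA\ni i$ and $\sZ\ni j$, which no other AC branch joins. For all $\vr$ supported on $\sA$ and $\vs$ supported on $\sZ$, it follows that
\begin{equation}\label{eq:cut}
\vr\herm\mC_m\vs=r_i^*[\mC_m]_{i,j}\,s_j\,.
\end{equation}
Write $\vx=\va+\vz$, with $\va$ supported on $\sA$ and $\vz$ on $\sZ$.

Take $\sigma$ from Definition~\ref{def:halfplane} and set
\begin{equation*}
\vu=\varepsilon(\sigma/x_j)^*\ve_i,\qquad\mU=\vv_0\vv_0\herm+\vu\vu\herm.
\end{equation*}
Every constraint that involves $\vv$ is strict at $(\vv_0,\vp_0)$, so $\varepsilon>0$ can be fixed such that $(\mU,\vp_0)$ is feasible. For $t>0$, let
\begin{equation}\label{eq:W}
\begin{aligned}
\mW_t&=\frac{\mR+\va\va\herm+(\vz+t\vu)(\vz+t\vu)\herm+t^2\vv_0\vv_0\herm}{1+t^2}\\
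\vp_t&=\frac{\vp+t^2\vp_0}{1+t^2}\,.
\end{aligned}
\end{equation}
Then $\mW_t\succeq\bm{0}$, and its numerator expands to
\begin{equation*}
\mV+t^2\mU-(\va\vz\herm+\vz\va\herm)+t(\vu\vz\herm+\vz\vu\herm)\,.
\end{equation*}
By~\eqref{eq:cut}, $\va\herm\mC_m\vz=0$ and $\vu\herm\mC_m\vz=\varepsilon\sigma[\mC_m]_{i,j}$. Hence, for $m=0,\ldots,M$,
\begin{multline}\label{eq:identity}
(1+t^2)f_m(\mW_t,\vp_t)=f_m(\mV,\vp)+t^2f_m(\mU,\vp_0)\\
+2\varepsilon t\real(\sigma[\mC_m]_{i,j})\,.
\end{multline}
For $m\ge1$, the right-hand side is at most $(1+t^2)b_m$, so $(\mW_t,\vp_t)$ is feasible. For $m=0$, the coefficient of $t$ is negative, so $f_0(\mW_t,\vp_t)<f_0(\mV,\vp)$ for small $t>0$. This contradicts optimality.
\end{IEEEproof}

\subsection{Fulfillment of the Half-Plane Condition}

\begin{lemma}\label{lem:signs}
The matrices of the OPF problem~\eqref{eq:opf} satisfy the half-plane condition.
\end{lemma}

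\begin{IEEEproof}
The terms of $\vv\herm\mC_m\vv$ that contain both $V_i$ and $V_j$ add up to the \emph{cross term} $2\real([\mC_m]_{i,j}\zeta)$, where $\zeta=V_i^*V_j$. In~\eqref{eq:voltage}--\eqref{eq:angle} and~\eqref{eq:objective}, the voltages of two different buses are multiplied only if an AC branch joins them. This gives part~1).

For part~2), let branch $k$ lead from $i$ to $j$. It suffices to treat this order of $i$ and $j$, because $\sigma^*$ then serves for the opposite order. Drop the index $k$, choose $\sigma=1/\rho$, and evaluate each cross term at $\zeta=\sigma$, i.e., at $\rho\zeta=1$.

\emph{Injections and objective:} By~\eqref{eq:currents} and~\eqref{eq:injection}, the cross terms of $P_i+\iu Q_i$ and $P_j+\iu Q_j$ are $-\bar y^*(\rho\zeta)^*$ and $-\bar y^*\rho\zeta$, and the other injections have none. Both evaluate to $-\real(\bar y)+\iu\imag(\bar y)$. By~\eqref{eq:req}, the value is negative for $P_i$ and $P_j$, hence for the objective~\eqref{eq:objective}, and nonpositive for $Q_i$ and $Q_j$.

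\emph{Currents:} The cross terms of $|\hat I|^2$ and $|\check I|^2$ are
\begin{equation*}
-2|\hat\rho|^2\real\big((\bar y+\hat y)^*\bar y\rho\zeta\big),\quad
-2|\check\rho|^2\real\big((\bar y+\check y)\bar y^*\rho\zeta\big).
\end{equation*}
Both values are nonpositive by~\eqref{eq:req}, since $|y|\le|\bar y|$ implies $|\bar y|^2+\real(y^*\bar y)\ge0$.

\emph{Angles:} The left-hand sides in~\eqref{eq:angle} are their own cross terms. They are nonpositive at $\zeta=1/\rho$, because $\arg(1/\rho)\in[\underline\delta,\overline\delta]$ by~\eqref{eq:anglereq}.

The remaining constraints have no cross terms.
\end{IEEEproof}

Lemmas~\ref{lem:rank} and~\ref{lem:signs} together prove Theorem~\ref{thm:main}.

\subsection{Role of Strict Feasibility}

The following observations are not part of the proof, but clarify its relation to the second route in the introduction.

First, Assumption~\ref{ass:strict} cannot simply be dropped. Consider three buses, no DC branches, and two AC branches from buses $1$ and $3$ to bus $2$, with $\bar y_k=\hat\rho_k=\check\rho_k=1$. Let $\tilde y_2=-\iu$ be the only nonzero shunt. Set $\underline V_1=\underline V_3=1$, $\underline V_2=0$, $\overline Q_n=0$, $\overline\nu_k=-\underline\nu_k=1$, and $\overline\delta_k=-\underline\delta_k=\pi/4$. Let all upper limits on voltages, currents, and active powers be $2$, and take $w=0$ and $\tilde\gamma=1$. Since $Q_1+Q_2+Q_3=|V_2|^2$, every feasible $\mV$ has $[\mV]_{2,2}=0$, and thus a vanishing second row and column. Its cost is then $[\mV]_{1,1}+[\mV]_{3,3}\ge2$. The matrix $\diag(1,0,1)$ is feasible and attains this bound. It has rank~2, although its submatrices on both branches have rank~1. The second route, which does not use strict feasibility, therefore needs a further argument to yield Theorem~\ref{thm:main}.

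Second, the assumption can be weakened. The hypothesis of the next statement follows from Assumption~\ref{ass:strict}. It also holds for every feasible problem with positive lower voltage bounds, which is the setting of the second route.

\begin{proposition}\label{prp:weak}
Theorem~\ref{thm:main} remains true if Assumption~\ref{ass:strict} is replaced by the existence of a feasible point $(\vv_0,\vp_0)$ of~\eqref{eq:opf} at which no bus voltage is zero.
\end{proposition}

\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

The exactness theorem of Hotz and Utschick was derived from the single identity~\eqref{eq:identity}. An optimizer of rank at least~2 contains a voltage profile that vanishes at exactly one end of some AC branch. The tree topology allows this profile to be cut there for free, and a suitably phased voltage at the vanishing end then lowers the cost to first order. Since Lemma~\ref{lem:rank} uses only the half-plane condition and strict feasibility, the proof extends to any further constraints that preserve these two properties.

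\appendix[Proof of Proposition~\ref{prp:weak}]

Let $(\mV,\vp)$ be an optimizer with $\rank(\mV)\ge2$. Choose $\mR$, $\vx=\va+\vz$, $i$, $j$, and $\sigma$ as in the proof of Lemma~\ref{lem:rank}. Write $\vv_0=\vr+\vs$, with $\vr$ supported on $\sA$ and $\vs$ on $\sZ$, so that $r_i\ne0$. Define $\alpha$ by
\begin{equation*}
r_i^*(\alpha^*x_j-ts_j)=\varepsilon\sigma
\end{equation*}
where $\varepsilon>0$ is fixed with $\varepsilon|\sigma|<|r_ix_j|$. Then $|\alpha|\le1$ for all small $t>0$. Replace the numerator of $\mW_t$ in~\eqref{eq:W} by the positive semidefinite matrix
\begin{multline*}
\mR+\va\va\herm+(\vz+t\alpha\vr)(\vz+t\alpha\vr)\herm\\
+t^2(1-|\alpha|^2)\vr\vr\herm+t^2\vs\vs\herm
\end{multline*}
which expands to
\begin{multline*}
\mV+t^2\vv_0\vv_0\herm-(\va\vz\herm+\vz\va\herm)\\
+t\big(\vr(\alpha^*\vz-t\vs)\herm+(\alpha^*\vz-t\vs)\vr\herm\big)\,.
\end{multline*}
By~\eqref{eq:cut}, $\vr\herm\mC_m(\alpha^*\vz-t\vs)=\varepsilon\sigma[\mC_m]_{i,j}$. Thus, \eqref{eq:identity} holds with $\mU=\vv_0\vv_0\herm$ and gives the same contradiction.

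\end{document}
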